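\documentclass[a4paper]{amsart}
\usepackage{geometry}
\usepackage{amssymb,pifont,array}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bs}{\beta^\star}
\newcommand{\norm}[2]{\lVert#2\rVert_{\ell_{#1}}}
\newcommand{\UDP}{\mathrm{UDP}}
\newenvironment{pfof}[1]{\par\medskip\noindent{\bf Proof of #1 ---}}{\hfill\qed\par\medskip}
\newtheoremstyle{theo}{}{}{\itshape}{\parindent}{\bfseries}{\ ---}{.5em}{}
\theoremstyle{theo}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[A short proof of the distortion oracle inequalities]{A short proof of the distortion oracle inequalities for the lasso and the Dantzig selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Oracle inequality; Distortion; Null space property.}

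\begin{abstract}
De Castro proved oracle inequalities for the lasso and the Dantzig selector in terms of the distortion of the kernel of the design. This note derives all of them, with their constants, from one chain of three inequalities. The Dantzig selector needs no analysis of its own: once the observation is moved to a midpoint, its bounds are a special case of those for the lasso. The distortion enters through a single triangle inequality, which also halves the parameter in de Castro's condition.
\end{abstract}
\maketitle

\section{Introduction}
Sparse regression seeks to estimate a target $\bs\in\R^p$ from an observation
\[
y=X\bs+\varepsilon\in\R^n,
\]
where the design $X\in\R^{n\times p}$ is known and $n$ may be much smaller than $p$. All that we ask of the noise $\varepsilon$ is a bound
\begin{equation}\label{noise}
\norm{\infty}{X^\top\varepsilon}\leq\lambda^0,
\end{equation}
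so every statement below is deterministic. For $\lambda>0$, write
\[
F_{y,\lambda}(\beta)=\tfrac12\norm2{X\beta-y}^2+\lambda\norm1\beta .
\]
Tibshirani's lasso \cite{Tib96} with parameter $\lambda_\ell>0$ is any minimizer $\beta^\ell$ of $F_{y,\lambda_\ell}$. The Dantzig selector of Cand\`es and Tao \cite{CT07} with parameter $\lambda_d>0$ is any
\begin{equation}\label{dantzig}
\beta^d\in\arg\min\big\{\norm1\beta\ :\ \norm\infty{X^\top(y-X\beta)}\leq\lambda_d\big\}.
\end{equation}

\subsection{The goal}
The main result of de Castro \cite[Theorems 2.1--2.4]{dC13} bounds the $\ell_1$-error and the prediction error of both estimators, first under a condition called UDP and then in terms of the distortion of $\ker X$. The original proof is already elementary. We shorten it by means of three observations.
\begin{itemize}
\item[\ding{71}] To use the distortion, one can project a vector of the kernel onto the error, instead of projecting the error onto the kernel.
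\item[\ding{71}] The two lasso bounds come from two tangents to one parabola. They hold at every point where $F_{y,\lambda}$ is at most $F_{y,\lambda}(\bs)$.
\item[\ding{71}] The Dantzig selector is such a point when $y$ is replaced by the midpoint of $X\bs$ and $X\beta^d$.
\end{itemize}
The proofs, given in the appendix, do not rely on any of the works cited.

\subsection{Framework}
Let $X\neq0$, and let $\rho$ be its smallest non-zero singular value. Thus $\rho$ is the largest number such that
\begin{equation}\label{rho}
\forall\gamma\in\R^p,\quad \norm2{X\gamma}\geq\rho\,\operatorname{dist}(\gamma,\ker X),
\end{equation}
the distance being Euclidean. For $\cS\subseteq\{1,\dotsc,p\}$, the vector $\gamma_\cS$ agrees with $\gamma$ on $\cS$ and vanishes elsewhere.

\begin{definition}\label{def:distortion}
The kernel of $X$ has distortion $\delta\geq1$ if $\sqrt p\,\norm2k\leq\delta\norm1k$ for every $k\in\ker X$.
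\end{definition}

\begin{remark}
This is the notion defined and used in \cite{dC13}; the quotient displayed in Theorem~1.1 there is printed upside down. That article takes $X$ of full rank, in which case our $\rho$ is its $\rho_n$. We need no such hypothesis.
\end{remark}

\subsection{The Universal Distortion Property}
\begin{definition}[\cite{dC13}]
Let $S_0>0$, $0<\kappa_0<1/2$ and $\Delta>0$. The design satisfies $\UDP(S_0,\kappa_0,\Delta)$ if
\begin{equation}\label{udp}
\norm1{\gamma_\cS}\leq\Delta\sqrt s\,\norm2{X\gamma}+\kappa_0\norm1\gamma
\end{equation}
for every $\gamma\in\R^p$ and every set $\cS$ of size $s\leq S_0$.
\end{definition}

\noindent Theorems 1.1 and 1.2 of \cite{dC13} give the next result with $2\delta/\rho$ in place of $\delta/\rho$.

\begin{theorem}\label{thm:distortion}
If $\ker X$ has distortion $\delta$, then
\begin{equation}\label{interp}
\forall\gamma\in\R^p,\quad\norm2\gamma\leq\frac\delta{\sqrt p}\norm1\gamma+\frac\delta\rho\norm2{X\gamma}.
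\end{equation}
Consequently, for every $0<\kappa_0<1/2$, the design satisfies $\UDP(S_0,\kappa_0,\Delta)$ whenever
\begin{equation}\label{param}
S_0=\Big(\frac{\kappa_0}\delta\Big)^2p\quad\text{and}\quad\Delta\geq\frac\delta\rho .
\end{equation}
\end{theorem}

\noindent The last term of \eqref{interp} cannot be multiplied by a universal constant $C<1$. Indeed, let the rows of $X$ be an orthonormal basis of $(1,\dotsc,1)^\perp$. Then $\delta=\rho=1$, and $\gamma=(1,0,\dotsc,0)$ forces $C\geq1-1/\sqrt p$.

\section{Oracle inequalities}
We state the lasso bounds for any vector that does at least as well as the target. This costs nothing in the proof, and it is the form that applies to the Dantzig selector.

\begin{theorem}\label{thm:lasso}
Assume $\UDP(S_0,\kappa_0,\Delta)$ and \eqref{noise}. Let $\lambda>\lambda^0/(1-2\kappa_0)$, so that
\[
\eta:=1-\frac{\lambda^0}\lambda-2\kappa_0>0 .
\]
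Let $\beta\in\R^p$ satisfy $F_{y,\lambda}(\beta)\leq F_{y,\lambda}(\bs)$, as the lasso $\beta^\ell$ does for $\lambda=\lambda_\ell$. Then, for every set $\cS$ of size $s\leq S_0$,
\begin{align}
\norm1{\beta-\bs}&\leq\frac2\eta\Big(\lambda\Delta^2s+\norm1{\bs_{\cS^c}}\Big),\label{l1}\\
\norm2{X\beta-X\bs}&\leq4\lambda\Delta\sqrt s+\frac{\norm1{\bs_{\cS^c}}}{\Delta\sqrt s}\qquad(s\geq1).\label{pred}
\end{align}
--- If $\ker X$ has distortion $\delta$, the UDP hypothesis can be dropped for the parameters \eqref{param}.
\end{theorem}

\noindent\ding{71} Take $\beta=\beta^\ell$ and minimize over $\cS$. This gives the first parts of Theorems 2.1 and 2.2 of \cite{dC13}, and the choice $\Delta=2\delta/\rho$ gives their second parts.

\noindent\ding{71} The choice $\Delta=\delta/\rho$ is now allowed too. It reduces the term $4\lambda_\ell\,\delta^2s/\rho^2$ of the original $\ell_1$-bound to $\lambda_\ell\,\delta^2s/\rho^2$.

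\subsection{Results for the Dantzig selector}
The following statement contains Theorems 2.3 and 2.4 of \cite{dC13}, whose second parts again correspond to $\Delta=2\delta/\rho$. It is Theorem~\ref{thm:lasso} at the noise level $(\lambda_d+\lambda^0)/2$.

\begin{theorem}\label{thm:dantzig}
Assume $\UDP(S_0,\kappa_0,\Delta)$ with $\kappa_0<1/4$, and \eqref{noise}. Let $\lambda_d>\lambda^0/(1-4\kappa_0)$. Then, for every set $\cS$ of size $s\leq S_0$,
\begin{align}
\norm1{\beta^d-\bs}&\leq\frac4{1-\lambda^0/\lambda_d-4\kappa_0}\Big(\lambda_d\Delta^2s+\norm1{\bs_{\cS^c}}\Big),\label{l1d}\\
\norm2{X\beta^d-X\bs}&\leq4\lambda_d\Delta\sqrt s+\frac{\norm1{\bs_{\cS^c}}}{\Delta\sqrt s}\qquad(s\geq1).\label{predd}
\end{align}
--- If $\ker X$ has distortion $\delta$, the UDP hypothesis can be dropped for the parameters \eqref{param}.
\end{theorem}

\noindent\ding{71} The threshold $1/4$ comes only from applying Theorem~\ref{thm:lasso} with $\lambda=\lambda_d$, and the reduction works for any penalty. For all $\kappa_0<1/2$ and $\lambda_d\geq\lambda^0$, it shows that $\beta^d$ satisfies \eqref{l1} and \eqref{pred} with $\lambda=(\lambda_d+\lambda^0)/(1-2\kappa_0)$ and $\eta=(1-2\kappa_0)/2$.

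\section{An overview of the earlier proofs}
\subsection{The standard arguments}
We list the closest work and what we take from it.
\begin{description}
\item[\ding{70} The basic inequality]
Comparing the lasso objective at the estimator and at the target is classical; see \cite{BRT09} and \cite[Chapter 6]{BvdG11}. It is the first link of our chain \eqref{chain}.

\item[\ding{70} The robust null space property]
Up to a change of constants, UDP is this property of Foucart and Rauhut. The other two links of \eqref{chain} are a coordinatewise form of \cite[Lemma 4.15 and Theorem 4.20]{FR13}. The inequality that the chain produces is (A.2) of \cite{dC13}.

\item[\ding{70} The geometry of the kernel]
Kashin and Temlyakov \cite{KT07} related distortion to noiseless $\ell_1$-recovery. Cahill and Mixon \cite{CM14} introduced robust width for the noisy problem. Bounding $\norm2{X\gamma}$ from below by the sine of the angle between $\gamma$ and the kernel is a known device; see Flinth \cite[Lemma 10]{Fli16}.

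\item[\ding{70} Joint treatments of the two estimators]
Bickel, Ritov and Tsybakov \cite{BRT09} analyze the two estimators in parallel, and compare their prediction losses on the same data up to remainder terms. Juditsky and Nemirovski \cite[Section 5.3]{JN11} treat both under a condition of the same type as UDP, already with the threshold $1/2$. Zhang \cite{Zha15} gives a short proof of $\ell_2$-bounds under robust width. It uses subdifferentials and a case distinction for the lasso, and is then run again, with changes, for the Dantzig selector.
\end{description}

\subsection{The comparison}
Table~\ref{tab} sets our proof beside the original. For the lasso under UDP, the ingredients are the standard ones and we only arrange them more economically. The new steps, for which we know of no earlier source, are the reversed projection in Theorem~\ref{thm:distortion} and the midpoint in Theorem~\ref{thm:dantzig}. Each removes a part of the original argument and yields a stronger result.

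\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||>{\raggedright\arraybackslash}p{5.6cm}|>{\raggedright\arraybackslash}p{4.4cm}|}
\hline
Step & \cite{dC13} & This note\\
\hline\hline
Distortion to UDP & Triangle inequality in $\ell_2$, then in $\ell_1$; $\Delta=2\delta/\rho$ & One triangle inequality; $\Delta=\delta/\rho$\\
\hline
Lasso & Lemma A.2, a maximization, and a separate quadratic inequality & One chain and two tangents\\
\hline
Dantzig selector & Lemma A.3 (a bound on the prediction error, a cone inequality, a weighted sum of the two), then both quadratic steps again & A special case of the lasso theorem\\
\hline
\end{tabular}
\medskip
\caption{The steps of the two proofs.}\label{tab}
\end{table}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs}

\begin{pfof}{Theorem \ref{thm:distortion}}
If $\ker X=\{0\}$, then \eqref{interp} follows from \eqref{rho} and $\delta\geq1$. Otherwise, normalize $\norm2\gamma=1$ and let $k$ be a unit vector of $\ker X$ making the smallest angle $\varphi$ with $\gamma$. Both $\operatorname{dist}(\gamma,\ker X)$ and $\norm2{k-(\cos\varphi)\gamma}$ equal $\sin\varphi$. By Definition~\ref{def:distortion}, the bound $\norm1\cdot\leq\sqrt p\,\norm2\cdot$ and \eqref{rho},
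\[
\frac{\sqrt p}\delta\leq\norm1k\leq\norm1{(\cos\varphi)\gamma}+\sqrt p\,\sin\varphi\leq\norm1\gamma+\frac{\sqrt p}\rho\norm2{X\gamma}.
\]
This is \eqref{interp}. It implies \eqref{udp}, because $\norm1{\gamma_\cS}\leq\sqrt s\,\norm2\gamma$ and $\delta\sqrt{s/p}\leq\kappa_0$ for $s\leq S_0$.
\end{pfof}

\begin{pfof}{Theorem \ref{thm:lasso}}
Put $h=\beta-\bs$, $x=\norm2{Xh}$, $a=\Delta\sqrt s$ and $t=\norm1{\bs_{\cS^c}}$. The hypothesis on $\beta$ reads $x^2/2-\langle X^\top\varepsilon,h\rangle\leq\lambda(\norm1{\bs}-\norm1\beta)$. By the triangle inequality, $|h_i|+|\bs_i|-|\beta_i|$ is at most $2|h_i|$, which we use on $\cS$, and at most $2|\bs_i|$, which we use off $\cS$. With \eqref{noise} for the first link and \eqref{udp} for the last, we get
\begin{equation}\label{chain}
\frac{x^2}{2\lambda}+\Big(1-\frac{\lambda^0}\lambda\Big)\norm1h
\leq\sum_{i=1}^p\big(|h_i|+|\bs_i|-|\beta_i|\big)
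\leq2\norm1{h_\cS}+2t
\leq2ax+2\kappa_0\norm1h+2t .
\end{equation}
The parabola $x^2/(2\lambda)$ lies above its tangents $2ax-2\lambda a^2$ and $4ax-8\lambda a^2$. Substituting them in turn in \eqref{chain} gives
\[
\eta\norm1h\leq2\lambda a^2+2t
\qquad\text{and}\qquad
2ax+\eta\norm1h\leq8\lambda a^2+2t,
\]
whence \eqref{l1} and \eqref{pred}. The last assertion follows from Theorem~\ref{thm:distortion}.
\end{pfof}

\begin{pfof}{Theorem \ref{thm:dantzig}}
Since $\lambda_d\geq\lambda^0$, the target is feasible in \eqref{dantzig}, so $\norm1{\beta^d}\leq\norm1{\bs}$. The midpoint $\bar y=(X\bs+X\beta^d)/2$ is equally far from $X\bs$ and $X\beta^d$. Hence $F_{\bar y,\lambda}(\beta^d)\leq F_{\bar y,\lambda}(\bs)$ for every $\lambda>0$. The noise in $\bar y$ satisfies
\[
\norm\infty{X^\top(\bar y-X\bs)}=\tfrac12\norm\infty{X^\top(X\beta^d-y)+X^\top\varepsilon}\leq\tfrac12(\lambda_d+\lambda^0).
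\]
Apply Theorem~\ref{thm:lasso} to the observation $\bar y$, with this noise level and $\lambda=\lambda_d$. Then $\eta=\frac12(1-\lambda^0/\lambda_d-4\kappa_0)>0$, and \eqref{l1}, \eqref{pred} become \eqref{l1d}, \eqref{predd}. The last assertion follows from Theorem~\ref{thm:distortion}.
\end{pfof}

\begin{remark}
The second part of \cite[Theorem 2.4]{dC13} refers to the lasso condition on the tuning parameter, that is, to $\lambda_d>\lambda^0/(1-2\kappa_0)$ with $\kappa_0<1/4$. This appears to be a misprint, but the statement is true as printed. In the last proof take $\Delta=\delta/\rho$ and $\lambda=3\lambda_d/2$, so that $\eta>(1-4\kappa_0)/3>0$. Substituting the tangent $6ax-18\lambda a^2$ in \eqref{chain} gives $x\leq\frac{27}4\lambda_da+t/(2a)$, and the printed bound is $8\lambda_da+t/(2a)$.
\end{remark}

\begin{thebibliography}{BvdG11}

\bibitem[BRT09]{BRT09}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, \emph{Simultaneous analysis of Lasso and Dantzig selector}, Ann. Statist. \textbf{37} (2009), 1705--1732.

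\bibitem[BvdG11]{BvdG11}
P.~B\"uhlmann and S.~van de Geer, \emph{Statistics for high-dimensional data}, Springer, 2011.

\bibitem[CM14]{CM14}
J.~Cahill and D.~G. Mixon, \emph{Robust width: a characterization of uniformly stable and robust compressed sensing}, arXiv:1408.4409, 2014.

\bibitem[CT07]{CT07}
E.~Cand\`es and T.~Tao, \emph{The Dantzig selector: statistical estimation when $p$ is much larger than $n$}, Ann. Statist. \textbf{35} (2007), 2313--2351.

\bibitem[dC13]{dC13}
Y.~de Castro, \emph{A remark on the lasso and the Dantzig selector}, Statist. Probab. Lett. \textbf{83} (2013), 304--314. Numbering as in arXiv:1108.5533.

\bibitem[Fli16]{Fli16}
A.~Flinth, \emph{A geometrical stability condition for compressed sensing}, Linear Algebra Appl. (2016), doi:10.1016/j.laa.2016.04.017. Numbering as in arXiv:1510.08241.

\bibitem[FR13]{FR13}
S.~Foucart and H.~Rauhut, \emph{A mathematical introduction to compressive sensing}, Birkh\"auser, 2013.

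\bibitem[JN11]{JN11}
A.~Juditsky and A.~Nemirovski, \emph{Accuracy guarantees for $\ell_1$-recovery}, IEEE Trans. Inform. Theory \textbf{57} (2011), 7818--7839. Numbering as in arXiv:1008.3651.

\bibitem[KT07]{KT07}
B.~S. Kashin and V.~N. Temlyakov, \emph{A remark on compressed sensing}, Math. Notes \textbf{82} (2007), 748--755.

\bibitem[Tib96]{Tib96}
R.~Tibshirani, \emph{Regression shrinkage and selection via the lasso}, J. Roy. Statist. Soc. Ser. B \textbf{58} (1996), 267--288.

\bibitem[Zha15]{Zha15}
H.~Zhang, \emph{On robust width property for Lasso and Dantzig selector}, arXiv:1501.03643, 2015.

\end{thebibliography}
\end{document}
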